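# Accuracy Limits of Contractive Projection Ensembles in Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reinforcement learning (RL) keeps return distributions tractable by projecting them after each Bellman update. Projection ensembles mix $M$ such projections, and they converge when the members' Lipschitz moduli are small enough on average. We ask how much more accurate such a mixture can be than a member drawn at random. For projections that are non-expansive in the $1$-Wasserstein distance, we show that the largest possible ratio of worst-case errors is $\Theta(\log\log M)$, with no restriction on the representations. If members need not be idempotent, the largest ratio is of order $\log(1/\varepsilon)$ at ensemble error $\varepsilon$, and two members attain it. If each member has $K$ atoms, the contraction condition keeps the error at order $1/K$ for every ensemble size. As consequences, we bound ensemble disagreement sharply by the ensemble's own error, and we show that a random member trained alone nearly inherits the error guarantee of the whole ensemble.

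## 1 Introduction

In distributional RL, an agent learns the probability distribution of its return (Bellemare et al., 2017). It can store only an approximation, so each Bellman update is followed by a *projection* onto a family of representable distributions. This projection has two jobs. It should be accurate, and it should preserve the contraction that makes learning converge.

Zanger et al. (2024) proposed to apply several projections and mix the results. They prove that such a *projection ensemble* converges if the members' average Lipschitz modulus is below the inverse of the discount factor. They also bound its bias and its residual disagreement by the errors of the members. These bounds leave open whether the members' errors can cancel. Without a stability requirement they can: $M$ members that track different quantiles form a mixture about $M$ times more accurate than any of them.

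In this paper, we determine how much of this cancellation is compatible with contraction. We obtain three results.

(1) A mixture of $M$ non-expansive projections is at most $O(\log\log M)$ times more accurate than a random member, and some ensembles attain this factor.

(2) For arbitrary Lipschitz members, we give a sharp bound on the members' error in terms of the ensemble's error and the average modulus. For members with $K$ atoms, we find the best accuracy that a given modulus permits.

(3) We derive consequences for policy evaluation, including a bound on the residual exploration bonus that assumes nothing about the accuracy of individual members.

## 2 Related Work

Contraction and error bounds for single projections are due to Rowland et al. (2018) and Dabney et al. (2018), and were extended by Bellemare et al. (2023) and Gerstenberg et al. (2024). The closest work is Appendix A.4 of Zanger et al. (2024), which passes from accurate members to an accurate ensemble. We prove the converse and know of no earlier bound in that direction.

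For squared loss, the advantage of an ensemble over its average member equals the members' variance (Krogh and Vedelsby, 1994). Eaton et al. (2026) use this identity to bound disagreement between trained models. In our setting the limit on disagreement comes from stability of the members.

Our question also has an exact counterpart in Banach space theory. Bargetz et al. (2024) showed for many spaces that the identity is an extreme point among non-expansive self-maps of the unit ball, and Kurik (2026) obtained this for all real Banach spaces. Those results concern averages that equal the identity. We work on the set of distribution functions and find sharp rates for averages that are only close to it.

Our proofs borrow the idea of self-correction from Blum et al. (1993), the two-point interpolation property of majority operations from Baker and Pixley (1975), and the hypercube method from Assouad (1983). The metric description of medians in $L^1$ is classical (see Verheul, 1993).

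## 3 Background

### 3.1 Distributional reinforcement learning

We consider a finite Markov decision process with policy $\pi$, discount $\gamma\in(0,1)$ and rewards in $[0,1-\gamma]$. Return distributions then lie in the set $\mathscr P$ of distributions on $[0,1]$. The distributional Bellman operator $\mathcal T^\pi$ has the true return distribution $\eta^\pi$ as its fixed point and satisfies

$$w_1(\mathcal T^\pi\eta,\mathcal T^\pi\eta')(s,a)\le\gamma\,\mathbb E\big[w_1(\eta,\eta')(S_1,A_1)\mid S_0=s,A_0=a\big],\tag{1}$$

where $w_p$ is the $p$-Wasserstein distance (see Zanger et al., 2024, Appendix A.3). Throughout, $C$ denotes a universal constant that may change between occurrences.

### 3.2 Projection ensembles

An ensemble consists of maps $\Pi_1,\dots,\Pi_M:\mathscr P\to\mathscr P$. We call a member a *projection* if it leaves its own outputs unchanged, that is, $\Pi_i\Pi_i=\Pi_i$. The categorical and quantile projections have this property. Zanger et al. do not require it, so we treat both cases.

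Write $\mathbb E_i$ for the average over members. The mixture operator is $\Omega_M\nu=\mathbb E_i\Pi_i\nu$. If $\Pi_i$ is $c_i$-Lipschitz in $w_p$, put $\bar c_p=(\mathbb E_ic_i^p)^{1/p}$. Proposition 1 of Zanger et al. states that $\Omega_M\mathcal T^\pi$ is a contraction when $\bar c_p\gamma<1$. We call a member *non-expansive* if it is $1$-Lipschitz in $w_1$, the metric in which they measure disagreement. Ensembles of such members satisfy the condition for every discount.

## 4 The gain of a projection ensemble

We compare the worst-case error of the mixture with that of a randomly drawn member:

$$\varepsilon=\sup_{\nu\in\mathscr P}w_1(\Omega_M\nu,\nu),\qquad e=\sup_{\nu\in\mathscr P}\mathbb E_i\,w_1(\Pi_i\nu,\nu).$$

Convexity gives $\varepsilon\le e$, and we call $e/\varepsilon$ the *gain*.

As a benchmark, divide the quantile levels into $MK$ equal bins. Let member $i$ place mass $1/K$ at the mean of the quantile function over each of the bins $i,i+M,\dots,i+(K-1)M$. The members of this *staggered ensemble* are projections, and their mixture has $\varepsilon\le1/(MK)$. Any $K$-atom distribution is at distance at least $1/(4K)$ from the uniform one, so the gain is at least $M/4$. These members are expansive, with modulus $M^{1/p}$ in $w_p$.

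### 4.1 Non-expansive projections

Our main result shows that non-expansiveness removes almost all of this gain, although the gain remains unbounded.

**Theorem 1.** *(a) Every ensemble of $M$ non-expansive projections satisfies*

$$e\le C\,\varepsilon\,\log\log\big(16+\min\{M,1/\varepsilon\}\big).$$

*(b) For every $M\ge3$, there are $M$ non-expansive projections, with outputs supported on a common finite grid, such that $\varepsilon>0$ and $e\ge C^{-1}\varepsilon\log\log M$.*

All proofs are in Appendix A. The two logarithms have different origins. First, an accurate mixture forces its members to make an average error of only $O(\varepsilon)$ at each scale. On a distribution with $n$ atoms, their error is therefore $O(\varepsilon\log n)$. Second, the range of a non-expansive projection is closed under medians. This lets us control its error on any distribution by its errors on distributions with $O(\log(1/\varepsilon))$ atoms. In part (b), the members' errors add up to truncated Hilbert kernels, which cancel whatever the input is.

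The order of supremum and average in $e$ matters. Suppose member $i$ replaces the distribution function by its mean on $[\frac{i-1}M,\frac iM)$ and changes nothing else. Then every member has worst-case error $1/(2M)$, while $e=\varepsilon=1/(2M^2)$.

### 4.2 General members

Without idempotence, only the first of these two mechanisms remains, and the gain is no longer bounded in terms of $M$.

**Theorem 2.** *Every ensemble of $w_1$-Lipschitz maps satisfies*

$$e\le C\big(\varepsilon\log(2/\varepsilon)+(\bar c_1-1)_+\big).$$

*Both terms are necessary already for $M=2$. There are non-expansive pairs with arbitrarily small $\varepsilon>0$ and $e\ge C^{-1}\varepsilon\log(2/\varepsilon)$. For each $\delta\in[0,1]$, there is a pair with $\bar c_1=1+\delta$, $\varepsilon=0$ and $e=\delta/4$.*

### 4.3 Members with finitely many atoms

For members with a limited number of atoms, even the logarithmic gains above cannot improve the rate of a single good projection.

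**Proposition 3.** *Let $1\le p<\infty$. If every member is $w_p$-Lipschitz and outputs at most $K$ atoms, then*

$$\varepsilon\ge\frac1{8\,\big(1+K(4\bar c_p)^p\big)}.$$

The staggered ensemble has $\varepsilon\le1/(K\bar c_p^{\,p})$, so the bound is tight up to a factor depending only on $p$. For $p=1$, the contraction condition gives $\varepsilon\ge\gamma/(40K)$ for every $M$. A single categorical projection already has error at most $1/(K-1)$.

## 5 Consequences for policy evaluation

Zanger et al. explore by using the disagreement

$$w_{\rm avg}(\nu)=\frac1{M(M-1)}\sum_{i,j}w_1(\Pi_i\nu,\Pi_j\nu)$$

as an intrinsic reward, where $\nu$ is the Bellman target. When each member fits its projected target exactly, they bound this residual disagreement by the members' worst-case errors. In the example after Theorem 1, their bound has order $\sqrt\varepsilon$. Ours is nearly linear in $\varepsilon$.

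**Corollary 4.** *Consider $M\ge2$ non-expansive projections and let $\Lambda=C\log\log(16+M)$.*

*(a) We have $\sup_\nu w_{\rm avg}(\nu)\le\Lambda\varepsilon$, and the order of $\Lambda$ is optimal. The discounted sum of residual disagreements is thus at most $\Lambda\varepsilon/(1-\gamma)$.*

*(b) Let $\eta_E^\pi$ and $\eta_i^\pi$ be the fixed points of $\Omega_M\mathcal T^\pi$ and $\Pi_i\mathcal T^\pi$. For all $(s,a)$,*

$$w_1(\eta_E^\pi,\eta^\pi)(s,a)\le\frac{\varepsilon}{1-\gamma},\qquad \mathbb E_i\,w_1(\eta_i^\pi,\eta^\pi)(s,a)\le\frac{\Lambda\varepsilon}{1-\gamma}.$$

Part (b) says that one random member, trained alone, has the ensemble's guarantee up to the factor $\Lambda$. It compares guarantees, and the realized errors in a particular environment may differ by more.

## 6 Conclusion

We have determined how far the errors of non-expansive members can cancel. The largest factor is of order $\log\log M$ for projections and $\log(1/\varepsilon)$ for general maps. The staggered ensemble shows how to escape these limits: its members are expansive, but its mixture averages the quantile function over bins and is non-expansive. Large gains in accuracy therefore call for convergence proofs that treat the mixture as a whole.

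Our results do not address diversity that arises from neural generalization. Like the contraction condition they examine, they also exclude the midpoint quantile projection, which is discontinuous in $w_p$ for finite $p$. The analogues of Theorems 1 and 2 for $p>1$ remain open.

## A Appendix

We identify a distribution with its cumulative distribution function (CDF), a nondecreasing right-continuous map $F:[0,1)\to[0,1]$. Set $F(1)=1$ and $F^{-1}(u)=\min\{x\in[0,1]:F(x)\ge u\}$. With $\|\cdot\|$ the $L^1$ norm,

$$w_1(F,G)=\|F-G\|=\|F^{-1}-G^{-1}\|.$$

Put $D_iF=\Pi_iF-F$, so that $\|\mathbb E_iD_iF\|\le\varepsilon$ for every $F$.

A partition $\mathcal I$ consists of finitely many cells $[a,b)$, and $|\mathcal I|$ is the largest cell length. The operator $A_{\mathcal I}$ replaces a function $f$ by its mean $f_I$ on each cell $I$. We use three basic facts.

**P.1** The operator $A_{\mathcal I}$ is non-expansive, and $\|F-A_{\mathcal I}F\|\le|\mathcal I|$ for every CDF. On CDFs it is the categorical projection.

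**P.2** A map $\Pi$ that preserves order and integrals, on a set closed under maxima, is non-expansive (Crandall and Tartar, 1980). Indeed, $\int(\Pi F-\Pi G)_+\le\int(\Pi(F\vee G)-\Pi G)=\int(F-G)_+$.

**P.3** For the constant CDFs $0$ and $1$, all members err with the same sign. Hence $\mathbb E_i\|D_i0\|\le\varepsilon$ and $\mathbb E_i\|D_i1\|\le\varepsilon$.

### A.1 Member errors at a single scale

In this subsection $\Pi_i$ is $c_i$-Lipschitz in $w_1$ with $c_i\ge1$, and $\delta=\bar c_1-1$.

Given CDFs $F^0,F^1$ and a set $S$ of cells of $\mathcal I$, the *hybrid* $F^S$ equals $F^1$ on the cells in $S$ and $F^0$ elsewhere. The pair is *switchable along* $\mathcal I$ if every hybrid is a CDF and $F^1-F^0$ does not change sign within any cell.

**Lemma 5.** *For a switchable pair,*

$$\mathbb E_i\max_S\|A_{\mathcal I}(D_iF^S-D_iF^0)\|\le C\big(\varepsilon+\delta\|F^1-F^0\|\big).$$

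*Proof.* On cell $I_k$, let $\sigma_k\in\{\pm1\}$ be the sign of $F^1-F^0$ and let $m_k=\int_{I_k}|F^1-F^0|$. Put $m=\sum_km_k$ and $\lambda=\varepsilon+\delta m$. Define vectors, measured in the $\ell_1$ norm, by

$$x_k(S)=m_k\mathbf 1\{k\in S\},\qquad y^i_k(S)=\sigma_k\int_{I_k}(\Pi_iF^S-\Pi_iF^0).$$

They satisfy $\|y^i(S)-y^i(T)\|\le c_i\|x(S)-x(T)\|$, and $\mathbb E_i[y^i(S)-y^i(T)]$ is within $2\varepsilon$ of $x(S)-x(T)$. We must bound $\mathbb E_i\max_Sr_i(S)$, where $r_i(S)=\|y^i(S)-x(S)\|$.

*Step 1: responses are local.* Fix $S$ and $T$. The coordinates in $S\triangle T$ contribute at least $\|x(S)-x(T)\|-2\varepsilon$ to $\mathbb E_i\|y^i(S)-y^i(T)\|$. The other coordinates therefore contribute at most $2\lambda$. Let $a^i$ be the value of $y^i$ at the full set, and put $\ell^i_k(S)=a_k^i\mathbf 1\{k\in S\}$. Taking $T$ empty and then full gives

$$\mathbb E_i\|y^i(S)-\ell^i(S)\|\le4\lambda\quad\text{for each fixed }S.\tag{2}$$

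*Step 2: responses have the right size.* Let $B_i=\{k:a^i_k>m_k\}$ and let $U$ be a uniformly random set. For each $i$, the set $U\triangle B_i$ is also uniform. Moreover,

$$\|\ell^i(U)-\ell^i(U\triangle B_i)\|=\sum_{B_i}a^i_k,\qquad\|y^i(U)-y^i(U\triangle B_i)\|\le c_i\sum_{B_i}m_k.$$

By (2), $\mathbb E_i\sum_k(a^i_k-m_k)_+\le9\lambda$. Also $\mathbb E_i\sum_k(m_k-a_k^i)\le2\varepsilon$, so $\mathbb E_i\sum_k|a_k^i-m_k|\le20\lambda$. Hence $\mathbb E_i\mathbb E_Ur_i(U)\le24\lambda$.

*Step 3: from random sets to all sets.* Fix $i$ and $S$. Let $T$ be random with $\Pr(k\in S\triangle T)\le1/3$ for each $k$. For every real $z$, the triangle inequality gives

$$\mathbb E_T|z-x_k(T)|\ge\mathbb E_T|x_k(S)-x_k(T)|+\tfrac13|z-x_k(S)|.$$

Take $z=y_k^i(S)$ and sum over $k$. The left side sums to at most $c_i\mathbb E_T\|x(S)-x(T)\|+\mathbb E_Tr_i(T)$. Therefore

$$r_i(S)\le3\,\mathbb E_Tr_i(T)+(c_i-1)m.\tag{3}$$

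Now obtain $T$ from $S$ by flipping each coordinate independently with probability $1/3$. Obtain $U$ from $T$ by independently flipping each still unflipped coordinate with probability $1/4$. Then $U$ is uniform. Applying (3) twice gives $r_i(S)\le9\,\mathbb E_Ur_i(U)+4(c_i-1)m$ for every $S$, and Step 2 finishes the proof. ∎

**Lemma 6.** *Let $F$ and $H$ be CDFs.*

*(a) $\mathbb E_i|\int D_iF|\le C(\varepsilon+\delta)$.*

*(b) If $H$ is constant on the cells of $\mathcal I$, then $\mathbb E_i\|D_iH-A_{\mathcal I}D_iH\|\le2\varepsilon$.*

*(c) If $\mathcal J$ arises from $\mathcal I$ by cutting each cell at most once, then $\mathbb E_i\|(A_{\mathcal J}-A_{\mathcal I})D_iF\|\le C(\varepsilon+\delta|\mathcal I|)$.*

*Proof.* (a) Apply Lemma 5 to the pair $(0,F)$ with a single cell, and use P.3.

(b) Let $h$ be $-1$ on the left half of each cell and $1$ on the right half. A nondecreasing function $g$ on a cell $I$ with midpoint $s$ satisfies

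$$\int_I|g-g_I|\le2\int_I|g-g(s)|=2\int_Ihg.$$

Each $D_iH$ is nondecreasing on each cell, so the quantity in (b) is at most $2\int h\,\mathbb E_iD_iH\le2\varepsilon$.

(c) On each cell of $\mathcal I$, let $H$ be the value of $F$ at the cut, or at the left endpoint if there is no cut. On a cell $[a,b)$ of $\mathcal J$, the function $H$ equals $F(a)$ or $F(b)$. So $(H,F)$ is switchable along $\mathcal J$, and $\|F-H\|\le|\mathcal I|$. Finally,

$$\|(A_{\mathcal J}-A_{\mathcal I})D_iF\|\le2\|A_{\mathcal J}(D_iF-D_iH)\|+\|D_iH-A_{\mathcal I}D_iH\|.$$

Apply Lemma 5 and (b). ∎

### A.2 Proof of Theorem 1(a)

Here all members are non-expansive projections, so $\delta=0$. Let $t_k=2^k/(1+2^k)$ for $k\in\mathbb Z$, and fix $n\ge2$. The points $t_{-n},\dots,t_n$ cut $[0,1)$ into *inner bands* $W_k=[t_k,t_{k+1})$ for $-n\le k<n$, and two *outer bands* $W_{-n-1},W_n$ of length at most $2^{-n}$.

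Since $t_{k+1}-t_k=t_k(1-t_{k+1})=\frac12t_{k+1}(1-t_k)$, each band $W$ with endpoint $t_k$ satisfies

$$\tfrac13\min(t_k,1-t_k)\le|W|\le\min(t_k,1-t_k).\tag{4}$$

A CDF is a *categorical test* if it is constant on each band. It is a *quantile test* if its quantile function is constant on the interior of each band, that is, if its values lie in $\{0,t_{-n},\dots,t_n,1\}$. We first bound the errors on tests and then reduce all inputs to tests.

**Lemma 7.** *Every test $H$ satisfies $\mathbb E_i\|D_iH\|\le C\varepsilon\log(2+\min\{n,\log M\})$.*

*Proof for categorical tests.* Let $\mathcal I$ be the partition into bands and $d^i_k$ the mean of $D_iH$ on $W_k$. Merge adjacent bands in pairs, in each of the two alternating ways, and apply Lemma 6(c). This gives

$$\mathbb E_i\sum_k\min(|W_{k-1}|,|W_k|)\,|d_k^i-d^i_{k-1}|\le C\varepsilon.$$

Telescoping outward from $W_0$ gives

$$\|A_{\mathcal I}D_iH-d_0^i\|\le\sum_k\min(t_k,1-t_k)\,|d_k^i-d^i_{k-1}|,$$

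whose average is at most $C\varepsilon$ by (4). Also $|d_0^i|\le|\int D_iH|+\|A_{\mathcal I}D_iH-d_0^i\|$. Lemma 6(a) and (b) now give $\mathbb E_i\|D_iH\|\le C\varepsilon$.

*Proof for quantile tests.* Let $\mathcal I$ be the partition into level sets of $H$, and put $\bar e=\mathbb E_i\|D_iH\|$. We can reach $\mathcal I$ from the one-cell partition in $\lceil\log_2(2n+3)\rceil$ rounds of cuts. Lemma 6 thus gives $\bar e\le C\varepsilon\log(2+n)$.

For the bound in $M$, put $r=\lceil\log_2(16M)\rceil$ and $L=16r$, and draw a residue class modulo $L$ uniformly. Where $H=t_k$, let $k'$ be the largest element of this class with $k'\le k$, and set $H^-=t_{k'}$ and $H^+=t_{k'+L}$. Where $H\in\{0,1\}$, set $H^\pm=H$. Let $\mathcal J$ be the partition into level sets of $H^-$. Each of its cells contains at most $L$ cells of $\mathcal I$, so Lemma 6 gives

$$\bar e\le\mathbb E_i\|A_{\mathcal J}D_iH\|+C\varepsilon\log L.\tag{5}$$

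Put $G_i=\Pi_iH$ and define its overflow by

$$o_i=\int(G_i-H^+)_++(H^--G_i)_+.$$

Let $\sigma_i$ be the $\{\pm1\}$-valued sign of $A_{\mathcal J}D_iH$. Let $H_i$ equal $H^+$ where $\sigma_i=1$ and $H^-$ elsewhere. Since $\Pi_iG_i=G_i$,

$$\int\sigma_i(\Pi_iH_i-G_i)\le\|H_i-G_i\|\le\int\sigma_i(H_i-G_i)+2o_i.$$

Thus $\int\sigma_iD_iH_i\le2o_i$. Both $(H^-,H)$ and $(H^-,H^+)$ are switchable along $\mathcal J$, and $H_i$ is a hybrid of the second pair. Two applications of Lemma 5 give

$$\mathbb E_i\|A_{\mathcal J}D_iH\|=\mathbb E_i\int\sigma_iD_iH\le2\,\mathbb E_io_i+C\varepsilon.\tag{6}$$

To bound the overflow, fix $x$ with $H(x)=h=t_k$. Write $g_i=G_i(x)$, $\bar g=\mathbb E_ig_i$ and $v=t_{k+r}$. We have $\frac vh\cdot\frac{1-h}{1-v}=2^r\ge16M$, which leaves two cases.

- If $\frac{1-h}{1-v}\ge8$, then $(g_i-v)_+\le\frac18(g_i-h)_+$, because $g_i\le1$.
- Otherwise $v\ge2Mh$. If some $g_i$ exceeds $v$, then $\bar g\ge2h$, and so $\mathbb E_i(g_i-v)_+\le\bar g\le2(\bar g-h)$.

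The reflection $u\mapsto1-u$ gives the corresponding bound below $t_{k-r}$. Together they yield

$$\mathbb E_i\big[(g_i-t_{k+r})_++(t_{k-r}-g_i)_+\big]\le\tfrac18\mathbb E_i|g_i-h|+2|\bar g-h|.$$

With probability at least $7/8$ over the residue class, $[H^-(x),H^+(x)]$ contains $[t_{k-r},t_{k+r}]$. In any case, the integrand of $o_i$ is at most $|g_i-h|$. At points where $h\in\{0,1\}$, its average over $i$ equals $|\bar g-h|$.

Integrating over $x$ shows that some residue class has $\mathbb E_io_i\le\bar e/4+2\varepsilon$. By (5) and (6), $\bar e\le\bar e/2+C\varepsilon\log L$, as required. ∎

**Lemma 8.** *For every CDF $F$ there is a random test $H$, whose law depends only on $F$ and $n$, such that every non-expansive projection $\Pi$ satisfies*

$$\|\Pi F-F\|\le C\big(\mathbb E\|\Pi H-H\|+2^{-n}\big).$$

*Proof.* Let $\mathscr F$ be the range of $\Pi$, which is also its set of fixed points. A CDF $G$ *covers* a point $(x,u)\in(0,1)^2$ if $u\le G(x)$, or equivalently $G^{-1}(u)\le x$. It is *correct* at the point if it agrees with $F$ on whether to cover it. The area on which $G$ is incorrect equals $\|G-F\|$. Let $\Gamma$ be the graph of $F$ with its jumps filled in. This curve is totally ordered coordinatewise.

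*Step 1: pairs of points suffice.* Suppose $\mathcal N$ is a measurable set such that, for any two points outside it, some $G\in\mathscr F$ is correct at both. We claim that $\|\Pi F-F\|\le2|\mathcal N|$, where $|\cdot|$ denotes area.

The pointwise median of $G_1,G_2,G_3\in\mathscr F$ is the unique minimizer of $G\mapsto\sum_j\|G-G_j\|$. Applying $\Pi$ does not increase this sum, so the median lies in $\mathscr F$. It follows by induction that some element of $\mathscr F$ is correct on any given finite set outside $\mathcal N$: omit three different points in turn, and take the median of the three solutions.

Divide the unit square into $m^2$ equal squares. By averaging, we can choose a point in each so that at most $m^2|\mathcal N|$ of the points lie in $\mathcal N$. Take $G\in\mathscr F$ correct at all the others. The completed graphs of $F$ and $G$ meet $O(m)$ squares, and correctness is constant on each remaining square. Hence

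$$\|\Pi F-F\|\le2\|G-F\|\le2|\mathcal N|+O(1/m).$$

Letting $m\to\infty$ proves the claim. It remains to construct a small $\mathcal N$.

*Step 2: reduction to pairs in a box.* On each band $[a,b)$, let $H_1$ equal $F(a)$ or $F(b)$ according to an independent fair coin. Define $H_2$ in the same way on the level of quantile functions. Put into $\mathcal N$:

- all points with a coordinate in an outer band or equal to some $t_k$;
- all points at which $\Pi H_j$ and $H_j$ disagree on covering with probability at least $1/8$, for $j=1$ or $2$.

By Markov's inequality, these have area at most $4\cdot2^{-n}+8\sum_{j=1}^2\mathbb E\|\Pi H_j-H_j\|$.

Consider two remaining points. If some $H_j$ is correct at both with probability at least $1/4$, then some outcome of $\Pi H_j$ is correct at both. For $H_1$, the choice $F(b)$ is correct at all points of the band that $F$ covers, and $F(a)$ is correct at all the others. Both choices are correct outside $[a,b]\times[F(a),F(b)]$. The analogous statements hold for $H_2$.

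The only pairs left therefore consist of a point $P$ covered by $F$ and a point $Q$ not covered by $F$, both in one box

$$B_{jk}=\big(\overline W_j\times[F(t_j),F(t_{j+1})]\big)\cap\big([F^{-1}(t_k),F^{-1}(t_{k+1})]\times\overline W_k\big),$$

where $W_j,W_k$ are inner bands. Both intersected rectangles have their lower left and upper right corners on $\Gamma$, and hence so does each nonempty $B_{jk}$. The arcs $\Gamma\cap B_{jk}$ overlap only at endpoints.

*Step 3: pairs in a box.* Define the $1$-Lipschitz functions

$$\alpha_k(y)=2^{-n}+\inf_{G\in\mathscr F}\sup_{u\in\overline W_k}|G^{-1}(u)-y|,\qquad\beta_j(v)=2^{-n}+\inf_{G\in\mathscr F}\sup_{x\in\overline W_j}|G(x)-v|.$$

Fix $B=B_{jk}$ and drop the indices. Add to $\mathcal N$ the set

$$\mathcal N_B=B\cap\bigcup_{(y,v)\in\Gamma\cap B}[y-\alpha(y),y+\alpha(y)]\times[v-\beta(v),v+\beta(v)].$$

Suppose no $G\in\mathscr F$ is correct at both $P=(x_P,u_P)$ and $Q=(x_Q,u_Q)$. The definitions of $\alpha$ and $\beta$ then force, for all $y$ and $v$,

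$$\min(y-x_Q,\,x_P-y)\le\alpha(y),\qquad\min(u_Q-v,\,v-u_P)\le\beta(v).\tag{7}$$

We show that $P$ or $Q$ lies in $\mathcal N_B$.

- Suppose $u_Q\le u_P$. Put $y_Q=F^{-1}(u_Q)$ and $y_P=F^{-1}(u_P)$, so that $x_Q<y_Q\le y_P\le x_P$. If $y_Q-x_Q\le x_P-y_P$, then (7) gives $y_Q-x_Q\le\alpha(y_Q)$, and $Q\in\mathcal N_B$. Otherwise it gives $x_P-y_P\le\alpha(y_P)$, and $P\in\mathcal N_B$.
- Suppose $x_P\le x_Q$. Then $u_P\le F(x_P)\le F(x_Q)<u_Q$, and the same argument applies with $\beta$.
- Otherwise $x_Q<x_P$ and $u_Q>u_P$. The segment $PQ$ meets $\Gamma$ at a point $(y,v)$. The endpoint nearer to it attains both minima in (7), and so lies in $\mathcal N_B$.

Thus $\mathcal N$ has the property required in Step 1.

*Step 4: the area of $\mathcal N_B$.* We claim that

$$|\mathcal N_B|\le C\int_{\Gamma\cap B}\big(\alpha(y)\,dv+\beta(v)\,dy\big).\tag{8}$$

Cut the arc into consecutive pieces as follows. A piece that starts at a point with values $\alpha_0,\beta_0$ is complete once $y$ has grown by $\alpha_0/2$ or $v$ by $\beta_0/2$. Along the piece, $\alpha/\alpha_0$ and $\beta/\beta_0$ stay in $[\frac12,\frac32]$. The rectangles centered on it therefore cover area at most $16\alpha_0\beta_0$, while a complete piece contributes at least $\alpha_0\beta_0/4$ to the integral.

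For an incomplete last piece, the product $\alpha_0\beta_0$ is at most $9/4$ times that of its predecessor. If it has no predecessor, then $\alpha$ is at least the width of $B$ along the whole arc, and the integral is at least $|B|$. This proves (8). Summing over boxes gives

$$\sum_B|\mathcal N_B|\le C\sum_k\int_{W_k}\alpha_k(F^{-1}(v))\,dv+C\sum_j\int_{W_j}\beta_j(F(y))\,dy.\tag{9}$$

*Step 5: six more tests.* Fix a residue class modulo $3$. For each inner band $W_j$ with $j$ in this class, draw $Y_j$ uniformly from $W_j$, and set $H=F(Y_j)$ on $W_j^*=W_{j-1}\cup W_j\cup W_{j+1}$. Set $H=0$ on leftover bands to the left and $H=1$ on those to the right. This is a categorical test.

As $\Pi H$ is monotone, any deviation from $F(Y_j)$ on $\overline W_j$ persists throughout a neighboring band. By (4), that band has length at least $|W_j|/3$. Hence

$$\int_{W_j}\big(\beta_j(F(y))-2^{-n}\big)\,dy\le3\,\mathbb E\int_{W_j^*}|\Pi H-H|.$$

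The three residue classes thus control the second sum in (9). The same construction for quantile functions gives three quantile tests that control the first sum. Choosing uniformly among these six random tests, $H_1$ and $H_2$ proves the lemma. ∎

To finish, apply Lemma 8 to each member, average over members, and use Lemma 7:

$$e\le C\varepsilon\log(2+\min\{n,\log M\})+C2^{-n}.$$

Take $n=\lceil\log_2(4/\varepsilon)\rceil$, or let $n\to\infty$ if $\varepsilon=0$. ∎

### A.3 Proof of Theorem 1(b)

For $M<4^{20}$, identical categorical projections suffice. Otherwise let $N\ge4$ be the largest integer with $N^{5N}\le M$, so that $\log\log M\le C\log N$. We work with CDFs on $[-N,2N)$, since rescaling does not change the gain.

*The members.* For $k,R\in\{1,\dots,N\}$, put $u_k=N^{2k-2N-1}$ and $I=[k-R,k+R)$. Given $F$, let $f=F/u_k-1$ on $I$.

- If $\int_If\ge0$, let $t$ be the least nonnegative number with $\int_I\min(f,t)=0$, and put $f^*=(f-t)_+$.
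- If $\int_If<0$, put $f^*=-(-f)^*$.

Define $\Pi_{k,R}F=u_k(1+f^*)$ on $I$, and leave $F$ unchanged elsewhere.

If $f$ does not change sign, then $f^*=f$. Otherwise $f^*$ is nondecreasing with values between $\inf_If$ and $\sup_If$. The output is therefore a CDF. The map is idempotent because $f^*$ does not change sign, and it preserves integrals by construction.

It also preserves order. If $f\le g$ and $\int f\ge0$, the threshold of $g$ is at most that of $f$, so $f^*\le g^*$. The case $\int g\le0$ is symmetric, and in the remaining case $f^*\le0\le g^*$. By P.2, $\Pi_{k,R}$ is non-expansive.

Take $(N!)^2/(u_kR^2)$ copies of $\Pi_{k,R}$, which makes at most $N^{5N}$ members, and fill the ensemble with identity maps. Let $d_{k,R}=f-f^*$, extended by zero, and let $\omega=(N!)^2/M$. Then

$$\mathbb E_i\|D_iF\|=\omega\sum_{k,R}\frac{\|d_{k,R}\|}{R^2},\qquad\|\mathbb E_iD_iF\|=\omega\Big\|\sum_{k,R}\frac{d_{k,R}}{R^2}\Big\|.$$

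Since $f\ge-1$, we have $\|d_{k,R}\|=2\min(\int_If_+,\int_If_-)\le4R$.

*The members' error.* Let $F$ equal $0$ before $1$, equal $Nu_k$ on $[k,k+1)$, and equal $1$ from $N$ on. For each $(k,R)$, we have $f\le-3/4$ on the left half of $I$ and $f\ge3$ on the right half. So $\|d_{k,R}\|\ge R$, and $e\ge\omega N\log N$.

*The mixture's error.* Now let $F$ be arbitrary. Let $Z_k$ be the closed interval from $\inf\{F>u_k/N\}$ to $\inf\{F\ge Nu_k\}$, with $F(2N)=1$. Since $Nu_k=u_{k+1}/N$, these intervals have disjoint interiors, and $\sum_k|Z_k|\le3N$. Put $b_k=\operatorname{dist}(k,Z_k)$ and $\rho_k=2(b_k+|Z_k|+1)$. For fixed $k$, there are three ranges of $R$.

If $R\le b_k$, then $f$ does not change sign and $d_{k,R}=0$.

The terms with $b_k<R\le\rho_k$ have total norm at most $\sum4/R\le C(1+|Z_k|)$.

If $R>\rho_k$, then $f\in[-1,-1+1/N]$ to the left of $k-\rho_k/2$, and $f\ge3$ to the right of $k+\rho_k/2$. Thus $\int_I\min(f,3)\ge2(R-\rho_k)>0$, and $d_{k,R}=\min(f,t)$ with $t\le3$. Compare this with $h_{k,R}(x)=\operatorname{sgn}(x-k)\mathbf 1_I(x)$. To the left of $k+\rho_k/2$, the difference has norm at most $1+4\rho_k$. On the rest of $I$ it is constant, and its total integral is zero. Hence $\|d_{k,R}-h_{k,R}\|\le10\rho_k$. With the weights $R^{-2}$, these differences sum to at most $C$.

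Writing $s=\max(\rho_k,|x-k|)$, we have

$$\sum_{\rho_k<R\le N}\frac{h_{k,R}(x)}{R^2}=\frac{\operatorname{sgn}(x-k)}s+O\Big(\frac1{s^2}+\frac1N\Big).$$

In $L^1[-N,2N)$, this is within $C$ of $\kappa_k(x-k)$, where $\kappa_k(z)=\mathbf 1\{|z|>\rho_k\}/z$. The kernel $\kappa_k$ has total variation at most $2$, so it is also within $C$ of $\int_k^{k+1}\kappa_k(x-y)\,dy$. Consequently, for every $\phi$ supported on $[-N,2N)$ with $|\phi|\le1$,

$$\int\phi\sum_{k,R}\frac{d_{k,R}}{R^2}\le CN+\int_1^{N+1}\mathcal H^*\phi(y)\,dy,\qquad\mathcal H^*\phi(y)=\sup_{\rho>0}\Big|\int_{|x-y|>\rho}\frac{\phi(x)}{x-y}\,dx\Big|.$$

The maximal Hilbert transform satisfies $\|\mathcal H^*\phi\|_{L^2(\mathbb R)}\le C\|\phi\|_{L^2(\mathbb R)}$ (Stein, 1970, Chapter II). By Cauchy–Schwarz, the right side is at most $CN$. Hence $\varepsilon\le C\omega N$.

Finally, precompose every member with $A_{\mathcal I}$, where $\mathcal I$ refines the integer cells and $|\mathcal I|\le\omega$. Each member preserves the class of CDFs constant on these cells, so the compositions are non-expansive projections with outputs on a finite grid. Both $e$ and $\varepsilon$ change by at most $\omega$, and the finite grid forces $\varepsilon>0$. The gain is at least $C^{-1}\log N$. ∎

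### A.4 Proof of Theorem 2

*Upper bound.* We have $1\le c_i+\|D_i0\|+\|D_i1\|$. By P.3, replacing each $c_i$ with $\max(c_i,1)$ raises $\bar c_1$ by at most $2\varepsilon$, so we may use Appendix A.1. Apply Lemma 6(a), then Lemma 6(c) to the first $J$ dyadic refinements, and then P.1 to $F$ and $\Pi_iF$. This gives

$$\mathbb E_i\|D_iF\|\le C(\varepsilon+\delta)+C\sum_{j=0}^{J-1}(\varepsilon+\delta2^{-j})+2\cdot2^{-J}.$$

Take $J=\lceil\log_2(2/\varepsilon)\rceil$, or let $J\to\infty$ if $\varepsilon=0$.

*Necessity of the second term.* The pair $\Pi_\pm F=F\pm\delta F(1-F)$ has the stated properties.

*Necessity of the first term.* Let $C_j$ be stage $j$ of the middle-thirds construction, a union of $2^j$ half-open *basic intervals* of length $3^{-j}$. Let $\mu$ be the Cantor measure. For $J\ge1$, put

$$g=\sum_{j=0}^J(-3/2)^j\mathbf 1_{C_j},\qquad a=3^{-J-1}.$$

On $C_j\setminus C_{j+1}$, the function $g$ is constant with $|g|\le(3/2)^j$. For $j\le J$ it also satisfies $|g|\ge\frac13(3/2)^j$ there. Hence $\|g\|\ge J/9$. The total variation of $g$ on $\mathbb R$ is at most $1/a$.

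We first show that, for all intervals $I'\subseteq I\subseteq[0,1)$,

$$\Big|\int_{I'}(g-g_I)\Big|\le C\mu(I).\tag{10}$$

On a triadic interval of length $3^{-l}$, the terms of $g$ with $j<l$ sum to a constant of size at most $(3/2)^l$. The remaining terms have integrals of alternating sign and common size $2^{-l}$ or $0$. So $|\int g|\le2\cdot2^{-l}$ there. Any interval of length at most $3^{-l}$ decomposes, up to a null set, into triadic intervals with at most four of each length. On such an interval, $|\int g|\le16\cdot2^{-l}$.

Now take the smallest basic interval containing $I$. Then $I$ meets its middle gap, where $g$ equals a constant $g_0$. Outside the gap, $I$ has at most two pieces, each adjacent to the gap. A piece with length in $(3^{-l-1},3^{-l}]$ contains a basic interval of stage $l+1$, so its $\mu$-measure is at least $2^{-l-1}$. On its subintervals, $|\int(g-g_0)|\le17\cdot2^{-l}$. This proves (10) with $g_0$ in place of $g_I$. The case $I'=I$ then lets us replace $g_0$ by $g_I$.

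For a step function $q$, let $\operatorname{Iso}q$ be its isotonic regression, the right derivative of the greatest convex minorant of $x\mapsto\int_0^xq$. This operation preserves order and integrals (Robertson et al., 1988, Chapter 1). Let $\mathcal I$ consist of $3^J$ equal cells. Given $F$, put

$$f=A_{\mathcal I}F,\qquad f^\pm=\operatorname{Iso}(f\pm ag),$$

and let $\Pi_\pm F$ be $f^\pm$ clipped to $[0,1]$. Both maps are non-expansive by P.1 and P.2.

If $F(x)$ is $a$ times the variation of $g$ on $(-\infty,x]$, then $F\pm ag$ are CDFs constant on the cells. For this input $\Pi_\pm F=F\pm ag$, so $e\ge aJ/9$.

It remains to show that $\varepsilon\le Ca$. Let $F$ be arbitrary, and call the maximal intervals of constancy of $f^+$ or $f^-$ *blocks*. The function $R^\pm(x)=\int_0^x(f\pm ag-f^\pm)$ is nonnegative and vanishes at the ends of the blocks of $f^\pm$. On such a block $I$,

$$R^\pm(x)=\int_{\inf I}^x(f-f_I)\pm a\int_{\inf I}^x(g-g_I).$$

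The first integral is nonpositive, with minimum $-\frac12\int_I|f-f_I|$. By (10),

$$\sup_IR^\pm\le Ca\mu(I),\qquad\int_I|f-f_I|\le Ca\mu(I).\tag{11}$$

Let $\psi=f^++f^--2f=-(R^++R^-)'$. On a block $I$ of either kind, (11) shows that $\psi$ is within $Ca\mu(I)$ in norm of the nondecreasing function $f^++f^--2f_I$. That function changes sign at most once, so

$$\int_I|\psi|\le2\sup_I(R^++R^-)+Ca\mu(I)\le Ca\sum_{\text{blocks }I'\text{ meeting }I}\mu(I').$$

Sum this over the blocks that are maximal under inclusion, which cover $[0,1)$. A block $I'$ meets at most three of them, because a maximal block of the other kind that meets $I'$ must contain its first or last cell. Hence $\|\psi\|\le Ca$.

Each of the sets $\{f^\pm<0\}$ and $\{f^\pm>1\}$ is an interval made of blocks of $f^\pm$. On it, $f^\pm$ and $f\pm ag$ have the same integral. Clipping therefore changes $f^\pm$ by at most $Ca$ in norm. Together with $\|f-F\|\le3a$, this gives $\varepsilon\le Ca$.

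For large $J$, we conclude that $e\ge C^{-1}\varepsilon\log(2/\varepsilon)$. Since $e>0$, the upper bound shows that $\varepsilon>0$. ∎

### A.5 Proof of Proposition 3

Divide $[0,1)$ into $n$ equal cells $I_k$, and let $\phi_k(x)=\operatorname{dist}(x,\mathbb R\setminus I_k)$. Draw $\sigma\in\{\pm1\}^n$ uniformly. Let $\nu_\sigma$ put mass $1/n$ at the midpoint of $I_k$ if $\sigma_k=1$, and at its left endpoint otherwise. The function $\phi_\sigma=\sum_k\sigma_k\phi_k$ is $1$-Lipschitz, and $\mathbb E_\sigma\int\phi_\sigma\,d\nu_\sigma=1/(4n)$.

Let $\sigma'$ be $\sigma$ with coordinate $k$ flipped, so that $w_p(\nu_\sigma,\nu_{\sigma'})=n^{-1/p}/(2n)$. Put $m_k=(\Pi_i\nu_\sigma)(I_k)$. We have $\phi_k(x)-\phi_k(x')\le|x-x'|\mathbf 1\{x\in I_k\}$. An optimal coupling and Hölder's inequality then give

$$\int\phi_k\,d(\Pi_i\nu_\sigma-\Pi_i\nu_{\sigma'})\le c_i\,\frac{n^{-1/p}}{2n}\,m_k^{1-1/p},$$

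where the right side is read as $0$ if $m_k=0$. At most $K$ of the masses are nonzero, so $\sum_km_k^{1-1/p}\le K^{1/p}$. Pair each $\sigma$ having $\sigma_k=1$ with $\sigma'$, sum over $k$, and average over members:

$$\frac1{4n}-\varepsilon\le\mathbb E_\sigma\int\phi_\sigma\,d\Omega_M\nu_\sigma\le\frac{\bar c_p}{2n}\Big(\frac Kn\Big)^{1/p}.$$

For $n=1+\lfloor K(4\bar c_p)^p\rfloor$, the right side is at most $1/(8n)$. ∎

### A.6 Proof of Corollary 4

(a) The triangle inequality and convexity give $e-\varepsilon\le\sup_\nu w_{\rm avg}(\nu)\le2e$. Both claims follow from Theorem 1.

(b) By the triangle inequality, non-expansiveness and (1),

$$w_1(\eta_i^\pi,\eta^\pi)(s,a)\le w_1(\Pi_i\eta^\pi,\eta^\pi)(s,a)+\gamma\,\mathbb E\big[w_1(\eta_i^\pi,\eta^\pi)(S_1,A_1)\mid S_0=s,A_0=a\big].$$

Averaging over $i$ and then maximizing over $(s,a)$ gives the bound $e/(1-\gamma)$, to which Theorem 1(a) applies. The same argument for the non-expansive map $\Omega_M$ gives $\varepsilon/(1-\gamma)$. ∎
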